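# A LOCAL CHARACTERIZATION OF CONVEX SUBDIFFERENTIALS IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let $X$ be a real Banach space. We prove that a nonempty, norm closed and connected subset of $X\times X^*$ which coincides near each of its points with the graph of some convex subdifferential is the graph of the subdifferential of a single lower semicontinuous convex function. No global monotonicity is assumed. The same principle holds for maximal monotone operators of type (NI). Moreover, such an operator is a subdifferential as soon as it is cyclically monotone near each point of its graph. When the words 'of type (NI)' are deleted, each of the last two statements holds if and only if $X$ is reflexive.

## 1 Introduction

Let $X$ be a Banach space and $T:X\rightrightarrows X^*$ an operator. By a theorem of Rockafellar ([15]), $T$ is the subdifferential of a proper lower semicontinuous (lsc) convex function $f$ exactly when it is maximal cyclically monotone. This criterion is global: it involves cycles of every size, and maximality is tested against all of $X\times X^*$. In their study of relative continuity, Benoist and Daniilidis ([2, Proposition 1]) localized the formula that recovers $f$ from $\partial f$, confining its chains to a neighbourhood of a segment. Their argument starts from a function that is known to exist. We ask whether the existence of $f$ can itself be decided locally.

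We use neighbourhoods of points of the *graph*, as is done for local maximal monotonicity ([13], [14]) and variational convexity ([16]). Such a neighbourhood may contain only a small part of each value $T(x)$. The passages from local to global known to us need additional structure. Archer and Kleinberg ([1]) treat cyclic monotonicity of single-valued maps on convex sets. Khanh, Khoa, Martínez-Legaz and Mordukhovich ([10]) treat monotonicity of continuous maps on convex sets and of operators on the real line. They also treat maximal monotonicity of closed operators on a Hilbert space, assuming global hypomonotonicity.

Our main result (Theorem 8) holds in every Banach space: *a nonempty, closed and connected graph that is locally a subdifferential is a subdifferential*. It is a counterpart for operators of the Tietze–Nakajima theorem on closed, connected, locally convex sets ([18]). It combines two results on maximal monotone operators of type (NI), a class that contains all subdifferentials and, in reflexive spaces, all maximal monotone operators. The first says that a nonempty closed connected graph which belongs locally to this class belongs to it globally (Theorem 5). The second is a Poincaré lemma: within this class, local cyclic monotonicity implies cyclic monotonicity (Theorem 7).

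In a Hilbert space one would approach these questions through Minty's bi-Lipschitz parametrization of the graph ([12]). In a general Banach space, resolvents need not even exist. We obtain monotonicity from a mountain pass argument on the graph, an idea used by Katriel ([9]) for global inversion. We obtain cyclic monotonicity from a version of the formula of [2] in which the subgradients are localized too.

Finally, both results extend to all maximal monotone operators on $X$ if and only if $X$ is reflexive (Theorem 10). The closest earlier counterexamples are those of Yang ([19]) and Boţ ([3]) to the sum conjecture, which have disconnected domains and are built on $c_0$. We use a different construction.

Section 2 contains the notation and the results that we quote. Section 3 constructs retractions onto a graph and proves the localized integration formula. Section 4 contains the local-to-global theorems, examples concerning their hypotheses, and the characterization of reflexivity.

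## 2 Preliminaries

Throughout, $X$ is a real Banach space and $Z=X\times X^*$, with $\|(x,x^*)\|^2=\|x\|^2+\|x^*\|^2$. Topological terms refer to this norm. Operators are identified with their graphs. We write $a=(x_a,x_a^*)$ for $a\in Z$, and set

$$q(a)=\langle x_a^*,x_a\rangle,\qquad B(a,b)=\langle x_a^*,x_b\rangle+\langle x_b^*,x_a\rangle,$$

$$r(a)=q(a)+\tfrac12\|a\|^2,\qquad S(a,b)=\langle x_a^*,x_b-x_a\rangle .$$

Then $q(a+b)=q(a)+B(a,b)+q(b)$, $|B(a,b)|\le\|a\|\|b\|$, and

$$q((1-t)a+tb)=(1-t)q(a)+tq(b)-t(1-t)q(a-b).\tag{1}$$

The function $r$ is nonnegative, homogeneous of degree two, and $2R$-Lipschitz on $\{\|a\|\le R\}$.

A set $M\subset Z$ is *monotone* if $q(a-b)\ge0$ for all $a,b\in M$, and *strictly monotone* if moreover equality forces $a=b$. It is *cyclically monotone* if $\sum_{i=0}^nS(a_i,a_{i+1})\le0$ whenever $a_0,\dots,a_n\in M$ and $a_{n+1}=a_0$.

A *potential* on $M$ is a function $F:M\to\mathbb R$ with $F(b)-F(a)\ge S(a,b)$ for all $a,b\in M$. Exchanging $a$ and $b$ gives

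$$S(a,b)\le F(b)-F(a)\le S(a,b)+q(b-a).\tag{2}$$

A *local potential* is a function that is a potential on a relative neighbourhood of each point.

By a *subdifferential* we mean the subdifferential of a proper lsc convex function on $X$. Subdifferentials are maximal monotone, and every nonempty cyclically monotone set lies in a subdifferential ([15]). In particular, a set is cyclically monotone if and only if it has a potential.

An operator $T$ is *of type (NI)* if it is maximal monotone and

$$\inf_{(y,y^*)\in T}\langle x^{**}-y,\,x^*-y^*\rangle\le0\quad\text{for all }(x^{**},x^*)\in X^{**}\times X^*.$$

This property is invariant under translations and equivalent renormings. It is equivalent to Gossez's type (D) (see [17], for example). In a reflexive space every maximal monotone operator has it. By a theorem of Marques Alves and Svaiter ([11, Theorem 3.6]), a closed monotone set $T$ is of type (NI) if and only if

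$$\inf_{m\in T}r(m-z)=0\quad\text{for all }z\in Z.\tag{3}$$

Simons calls this property quasidensity. Every subdifferential satisfies it ([17, Theorem 2.14]).

**Definition 1** Let $M\subset Z$.

(i) $M$ is *locally a subdifferential* (respectively *locally of type (NI)*, *locally maximal monotone*) if each point of $M$ has an open neighbourhood $U$ in $Z$ such that $M\cap U=T\cap U$ for some subdifferential (respectively operator of type (NI), maximal monotone operator) $T$.

(ii) $M$ is *locally cyclically monotone* if each point of $M$ has a neighbourhood $U$ in $Z$ such that $M\cap U$ is cyclically monotone.

If $M\cap U$ is maximal among the cyclically monotone subsets of $U$, then it equals $T\cap U$ for any subdifferential $T$ containing it. The same remark applies to monotone sets and their maximal extensions. Our positive results therefore also cover this intrinsic form of local maximality.

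## 3 Retractions and a local integration formula

In this section $T$ is of type (NI). The first proposition is a parametric form of the iteration used in Brøndsted–Rockafellar theorems for such operators (compare [11, Theorem 2.2]). For related contractibility results on subdifferentials, see De Bernardi [5].

**Proposition 2** *Let $\delta(z)=\operatorname{dist}(z,T)$. For every $\eta>0$ there is a continuous map $\rho:Z\to T$ such that*

$$\|\rho(z)-z\|\le4\delta(z),\qquad r(\rho(z)-z)\le\eta\,\delta(z)^2.\tag{4}$$

*In particular, $T$ is a retract of $Z$, hence contractible and locally path connected. Moreover, if $m\in T$, $\tau\in[0,1]$ and $m'=\rho((1-\tau)m)$, then*

$$\|m'-m\|\le5\tau\|m\|,\qquad r(m')\le(1-\tau)r(m)+\tau\eta\|m\|^2.\tag{5}$$

**Proof.** Put $g(z)=\sup_{m\in T}(-q(z-m))$, so that $g+q$ is the Fitzpatrick function of $T$ ([7]). The function $g$ is lsc. By maximality it is nonnegative and vanishes exactly on $T$. For fixed $z$, the function $w\mapsto g(w)+q(w-z)$ is a supremum of affine functions, so $w\mapsto g(w)+r(w-z)$ is convex.

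If $m\in T$ and $r(m-z)<\varepsilon$, then

$$\|m-z\|^2\le2(\varepsilon+g(z)),\qquad \|m-z\|\le3\delta(z)+\sqrt{2\varepsilon}.\tag{6}$$

The first inequality is immediate. For the second, take $a\in T$ and put $u=\|m-z\|$, $v=\|a-z\|$. Then $0\le q(m-a)\le\varepsilon-u^2/2+uv+v^2/2$, whence $(u-v)^2\le2v^2+2\varepsilon$.

Let $\Omega=Z\setminus T$, and let $\zeta:\Omega\to Z$ and $\varepsilon:\Omega\to(0,\infty)$ be continuous. By (3), the open sets $\{r(m-\zeta)<\varepsilon\}$, $m\in T$, cover $\Omega$. Take a locally finite partition of unity $(\lambda_m)$ subordinate to this cover, and set $\zeta'=\sum_m\lambda_m\,m$. By convexity,

$$g(\zeta')+r(\zeta'-\zeta)\le\varepsilon,$$

and (6) holds with $(\zeta',\zeta)$ in place of $(m,z)$.

Fix $0<\theta\le\min\{1/3,\eta/17\}$. Starting from $\zeta_0(z)=z$, obtain $\zeta_j$ from $\zeta_{j-1}$ by this procedure, with $\varepsilon_j=4^{-j}\theta^2\delta^2$. Then $\|\zeta_1-\zeta_0\|\le(3+\theta)\delta$ and, for $j\ge1$,

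$$\|\zeta_{j+1}-\zeta_j\|\le\sqrt{2(\varepsilon_{j+1}+\varepsilon_j)}\le2^{1-j}\theta\delta .$$

Thus $\zeta_j$ converges locally uniformly to a continuous map $\rho$ with $\|\rho-\zeta_1\|\le2\theta\delta$. Since $g(\zeta_j)\to0$, its values lie in $T$. Also $\|\rho-\zeta_0\|\le4\delta$, and the Lipschitz property of $r$ gives

$$r(\rho-\zeta_0)\le\varepsilon_1+16\theta\delta^2\le\eta\delta^2.$$

Extend $\rho$ by the identity on $T$. Then (4) holds on $Z$, and its first inequality gives continuity at the points of $T$.

Since $\delta((1-\tau)m)\le\tau\|m\|$, the first part of (5) follows from (4). For the second we may assume $\tau>0$ and write $m'=(1-\tau)m+\tau w$. Then $r(w)\le\eta\|m\|^2$ by (4), and $q(w-m)=\tau^{-2}q(m'-m)\ge0$. By (1) and convexity of the squared norm, $r(m')\le(1-\tau)r(m)+\tau r(w)$. $\square$

Let $a,b\in T$ and $\varepsilon>0$. By (3) there is a point $m=\frac12(a+b)+h$ in $T$ with $r(h)\le\varepsilon$. We call it an *$\varepsilon$-midpoint* of $a$ and $b$. Since $2q(h)\le2\varepsilon-\|h\|^2$ and $q(m-a)\ge0$, we have

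$$q(m-a)+q(b-m)+\|h\|^2\le\tfrac12q(b-a)+2\varepsilon\tag{7}$$

and

$$\begin{aligned}S(a,m)+S(m,b)-S(a,b)&=q(m-a)-\langle x_b^*-x_a^*,x_h\rangle-2q(h)\\&\ge-\tfrac14\|x_b^*-x_a^*\|^2-2\varepsilon .\end{aligned}\tag{8}$$

**Proposition 3** *Let $a,b\in T$ and $d>q(b-a)$. There is a continuous path $\gamma:[0,1]\to T$ from $a$ to $b$, lying within distance $3\sqrt d$ of the segment $[a,b]$, whose sums*

$$S_k=\sum_{i=0}^{2^k-1}S\big(\gamma(i2^{-k}),\gamma((i+1)2^{-k})\big)$$

*have the following properties.*

*(i) $S_k\ge S(a,b)-\|x_b^*-x_a^*\|^2-7d$ for all $k\ge0$.*

*(ii) $F(b)-F(a)=\lim_kS_k$ for every local potential $F$ on a relatively open subset of $T$ containing the path.*

For $T=\partial f$ and $F(a)=f(x_a)$, assertion (ii) is Rockafellar's formula with chains localized in $X\times X^*$. In [2] they are localized in $X$.

**Proof.** We construct chains $a=m_{k,0},\dots,m_{k,2^k}=b$ in $T$, starting from the chain $a,b$. Let $\Delta_{k,i}=m_{k,i+1}-m_{k,i}$, and put

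$$Q_k=\sum_iq(\Delta_{k,i}),\qquad V_k=\sum_i\|x^*_{\Delta_{k,i}}\|^2.$$

Suppose that $Q_k<2^{-k}d$, as is the case for $k=0$. Choose $\varepsilon>0$ with $\frac12Q_k+2^{k+1}\varepsilon<2^{-k-1}d$. Form the next chain by inserting an $\varepsilon$-midpoint, with offset $h_i$, between each pair of consecutive points. By (7),

$$Q_{k+1}+\sum_i\|h_i\|^2<2^{-k-1}d,\tag{9}$$

so the induction continues.

Let $\gamma_k$ be the polygonal path with $\gamma_k(i2^{-k})=m_{k,i}$. As $Q_{k+1}\ge0$, (9) gives $\|\gamma_{k+1}-\gamma_k\|_\infty\le(2^{-k-1}d)^{1/2}$. Hence $\gamma_k$ converges uniformly to a path $\gamma$ within $3\sqrt d$ of $[a,b]$. We have $\gamma(i2^{-k})=m_{k,i}$, and since $T$ is closed the whole path lies in $T$.

From (9) and the inequality $(u+v)^2\le\frac32u^2+3v^2$ we get

$$V_{k+1}\le\tfrac34V_k+3\cdot2^{-k}d,$$

so $\sum_kV_k\le4V_0+24d$. By (8), $S_{k+1}\ge S_k-\frac14V_k-2^{-k-1}d$. Summation gives (i).

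Finally, for large $k$, any two consecutive points of the $k$-th chain lie in a set on which $F$ is a potential, by Lebesgue's covering lemma. Then (2) gives $S_k\le F(b)-F(a)\le S_k+Q_k$, which proves (ii). $\square$

## 4 Main results

We first pass from local to global monotonicity, then from local to global potentials, and finally determine the role of reflexivity.

### 4.1 From local to global monotonicity

The following lemma says that $r$ has no positive minimax level on $M$.

**Lemma 4** *Let $M\subset Z$ be closed and locally of type (NI). Let $K$ be a nonempty compact metric space and $\bar\gamma:K\to M$ a continuous map. Let $\Gamma$ be the set of continuous maps $K\to M$ that agree with $\bar\gamma$ on $\{r\circ\bar\gamma=0\}$. Then*

$$\inf_{\gamma\in\Gamma}\ \max_K\ r\circ\gamma=0.$$

**Proof.** Put $\psi(\gamma)=\max_Kr\circ\gamma$, and suppose that $c=\inf_\Gamma\psi>0$. The space $\Gamma$ is complete for the uniform distance, and

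$$\Psi(\gamma)=\psi(\gamma)^{14}\,\|\gamma\|_\infty$$

is continuous and nonnegative on it. Ekeland's principle ([6]) gives $\gamma\in\Gamma$ such that

$$\Psi(\gamma)-\Psi(\gamma')\le\frac{c^{14}}{20}\|\gamma'-\gamma\|_\infty\quad\text{for all }\gamma'\in\Gamma.\tag{10}$$

Write $L=\|\gamma\|_\infty>0$ and $\chi=(r\circ\gamma)/\psi(\gamma)$, so that $0\le\chi\le1$.

By compactness there are $\varepsilon>0$, an open cover $K_1,\dots,K_n$ of $K$, and operators $T_1,\dots,T_n$ of type (NI) such that $M$ coincides with $T_i$ in the $\varepsilon$-neighbourhood of $\gamma(K_i)$. Let $(\lambda_i)$ be a partition of unity with $\operatorname{supp}\lambda_i\subset K_i$. Let $\rho_i$ be the retraction onto $T_i$ given by Proposition 2 for $\eta=\psi(\gamma)/(16L^2)$.

Fix $0<t\le1/10$ with $10tL<\varepsilon$, and put $\tau_i=t\chi\lambda_i$. Define $\gamma_0=\gamma$ and

$$\gamma_i=\rho_i\big((1-\tau_i)\gamma_{i-1}\big)\ \text{ on }K_i,\qquad\gamma_i=\gamma_{i-1}\ \text{ on }K\setminus K_i .$$

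We claim that $\gamma_i\in\Gamma$ and that, pointwise on $K$,

$$\|\gamma_i\|\le e^{5(\tau_1+\dots+\tau_i)}L\le2L,\qquad\|\gamma_i-\gamma\|\le10L(\tau_1+\dots+\tau_i)\le10tL.\tag{11}$$

Assume this for $i-1$. On $K_i$ the map $\gamma_{i-1}$ takes values in $T_i$, so (5) applies and gives (11) for $i$. Hence $\gamma_i(K_i)$ lies in the part of $T_i$ that coincides with $M$. Moreover $\gamma_i=\gamma_{i-1}$ wherever $\tau_i=0$. This shows that $\gamma_i$ is continuous and belongs to $\Gamma$, which proves the claim.

Iterating the second inequality of (5), we obtain

$$r\circ\gamma_n\le e^{-t\chi}\chi\,\psi(\gamma)+4t\eta L^2\le(e^{-t}+t/4)\,\psi(\gamma)\le e^{-t/2}\psi(\gamma).$$

Here we used that $ue^{-tu}$ increases on $[0,1]$ and that $e^{-t}+t/4\le1-t/2$. Together with (11), this gives $\Psi(\gamma_n)\le e^{-2t}\Psi(\gamma)\le(1-t)\Psi(\gamma)$. Therefore $\Psi(\gamma)-\Psi(\gamma_n)\ge tc^{14}L$. But (10) and (11) bound this difference by $tc^{14}L/2$, a contradiction. $\square$

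**Theorem 5** *For a nonempty set $M\subset Z$ the following are equivalent:*

*(i) $M$ is a maximal monotone operator of type (NI).*

*(ii) $M$ is closed, connected and locally of type (NI).*

**Proof.** (i) implies (ii). A maximal monotone set is closed, and connectedness follows from Proposition 2.

(ii) implies (i). By Proposition 2, $M$ is locally path connected, hence path connected. Suppose that it is not monotone. After a translation, $M$ contains $0$ and a point $b=(y,y^*)$ with $\langle y^*,y\rangle=-\alpha^2$, where $\alpha>0$. The formula

$$|x|^2=\alpha^{-2}\langle y^*,x\rangle^2+\big\|x+\alpha^{-2}\langle y^*,x\rangle y\big\|^2$$

defines an equivalent norm for which $y$ and $y^*$ both have norm $\alpha$. Condition (ii) is unaffected by renorming, so we may work with this norm. Then $r(0)=r(b)=0$.

Choose $0<\varepsilon<\|b\|$ such that $M\cap\{\|m\|\le\varepsilon\}$ is monotone. Every path in $M$ from $0$ to $b$ contains a point $m$ with $\|m\|=\varepsilon$. At this point $q(m)\ge0$, so $r(m)\ge\varepsilon^2/2$. This contradicts Lemma 4 with $K=[0,1]$. Thus $M$ is monotone.

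For $z\in Z$, apply Lemma 4 to $M-z$, with $K$ a single point. It gives $\inf_{m\in M}r(m-z)=0$. So $M$ is closed, monotone and satisfies (3). $\square$

A set $M$ is *hypomonotone* if there is $\sigma\ge0$ such that $q(a-b)\ge-\sigma\|x_a-x_b\|^2$ for all $a,b\in M$.

**Corollary 6** *Let $M$ be nonempty, closed and locally of type (NI). Then each connected component of $M$ is relatively open and is of type (NI). If $M$ is hypomonotone, then $M$ itself is of type (NI).*

**Proof.** Since $M$ is locally connected, its components are open and closed in $M$, and Theorem 5 applies to each of them. In the hypomonotone case, multiply the norm of $X$ by a constant so that $\sigma\le1/4$. Then $r(a-b)\ge\frac14\|a-b\|^2$ for $a,b\in M$. By (3), any one component is dense in $M$, and so equals $M$. $\square$

In particular, on a reflexive space every nonempty, closed, hypomonotone and locally maximal monotone operator is maximal monotone. For Hilbert spaces this is proved in [10].

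### 4.2 From local to global cyclic monotonicity

**Theorem 7** *Let $T$ be of type (NI). The following are equivalent:*

*(i) $T$ is a subdifferential.*

*(ii) $T$ is locally cyclically monotone.*

**Proof.** Clearly (i) implies (ii). Assume (ii), so that every point of $T$ has a relative neighbourhood carrying a potential.

For distinct $a,b\in T$, Proposition 3 with $d=\|b-a\|^2$ gives a path that stays within $4\|b-a\|$ of $a$. By part (ii) of that proposition, two local potentials on a relatively open subset of $T$ differ by a locally constant function. The germs of potentials therefore form a covering space of $T$: over a connected open set carrying a potential, the sheets are obtained by adding constants to it. By Proposition 2, $T$ is simply connected and locally path connected. So this covering has a continuous section, that is, a local potential $F$ defined on all of $T$.

It remains to prove that

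$$D(a,b):=F(b)-F(a)-S(a,b)$$

is nonnegative on $T\times T$. Proposition 3 gives

$$D(a,b)\ge-\|x_b^*-x_a^*\|^2-7q(b-a).$$

This holds for every equivalent norm, whereas $D$ and $q$ do not depend on the norm. Multiplying the norm of $X$ by $\lambda$ divides the dual norm by $\lambda$. Letting $\lambda\to\infty$, we find that

$$D(a,b)\ge-c\,q(b-a)\quad\text{for all }a,b\in T\tag{12}$$

holds with $c=7$.

Now suppose that (12) holds for some $c>0$, and let $m$ be an $\varepsilon$-midpoint of $a$ and $b$. By (7) and (8),

$$\begin{aligned}D(a,b)&=D(a,m)+D(m,b)+S(a,m)+S(m,b)-S(a,b)\\&\ge-c\big(\tfrac12q(b-a)+2\varepsilon\big)-\tfrac14\|x_b^*-x_a^*\|^2-2\varepsilon .\end{aligned}$$

Let $\varepsilon\to0$ and rescale the norm as before. We obtain (12) with $c/2$ in place of $c$. By iteration, $D\ge0$.

Thus $T$ is cyclically monotone. It lies in a subdifferential, and equals it by maximal monotonicity. $\square$

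We can now prove the local form of Rockafellar's theorem.

**Theorem 8** *Let $X$ be a real Banach space and $M\subset X\times X^*$ a nonempty set. The following are equivalent:*

*(i) $M$ is the graph of the subdifferential of a proper lsc convex function.*

*(ii) $M$ is closed, connected and locally a subdifferential.*

*(iii) $M$ is closed, connected, locally of type (NI) and locally cyclically monotone.*

**Proof.** Subdifferentials are cyclically monotone and of type (NI). Hence (i) implies (ii), by Theorem 5, and (ii) implies (iii). Under (iii), Theorem 5 shows that $M$ is of type (NI), and Theorem 7 gives (i). $\square$

Applying this to components, we see that a closed set which is locally a subdifferential is a disjoint union of entire subdifferential graphs, each of them relatively open.

**Example 1.** Neither topological hypothesis can be omitted, even for $X=\mathbb R$. The set $(0,1)\times\{0\}$ is connected, and the graph of $\tan$ is closed. Both are locally subdifferentials, and neither is a subdifferential.

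**Example 2.** Local maximality is needed as well. Let $b_1,b_2,b_3\in X$ and $b_1^*,b_2^*,b_3^*\in X^*$ be biorthogonal. Let $H$ be the helix formed by the points $h(t)=(x(t),x^*(t))$, $t\in\mathbb R$, where

$$x(t)=(\cos t)b_1+(\sin t)b_2+\tfrac t2b_3,\qquad x^*(t)=(\cos t)b_1^*+(\sin t)b_2^*-\tfrac t2b_3^* .$$

It is closed and connected. For $|u-v|\le1$ we have

$$\langle\dot x^*(u),\dot x(v)\rangle=\cos(u-v)-\tfrac14>0.$$

Integrating twice, we see that each arc $h([t_0-\frac12,t_0+\frac12])$ is strictly monotone and has the potential $h(t)\mapsto\int_0^t\langle x^*(u),\dot x(u)\rangle\,du$. So $H$ is locally cyclically monotone. It is not monotone, since $q(h(2\pi)-h(0))=-\pi^2$.

### 4.3 The role of reflexivity

The next result shows that, in a separable nonreflexive space, a point or an arc of the helix can be an isolated piece of a maximal monotone graph. The proof uses James's triangular sequences ([8]).

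**Proposition 9** *Let $X$ be separable and nonreflexive. Let $A$ be a nonempty compact strictly monotone subset of a finite-dimensional subspace of $Z$. There is a maximal monotone operator $T\supset A$ such that $T\setminus A$ is countably infinite and*

$$\|x_m-x_{m'}\|\ge\tfrac14\quad\text{for all }m\in T\setminus A,\ m'\in T\setminus\{m\}.$$

*Moreover, each bounded subset of $X$ contains $x_m$ for only finitely many $m\in T\setminus A$.*

**Proof.** *Step 1: a triangular system.* Choose a dense sequence $(a_k)$ in $X$ and a sequence $(a_k^*)$ in $X^*$ separating the points of $X$, such that $A\subset\operatorname{span}\{a_k\}\times\operatorname{span}\{a_k^*\}$. By Riesz's lemma there is $\omega\in X^{**}$ with $\|\omega\|<1$ and $\operatorname{dist}(\omega,X)>1/2$.

We choose $u_k^*\in X^*$ and $e_k\in X$ recursively. The norm of $\omega$ on the annihilator of a finite subset of $X$ exceeds $1/2$. So we may take $u_k^*$ vanishing at $a_1,\dots,a_k,e_1,\dots,e_{k-1}$, with $\|u_k^*\|\le2$ and $\omega(u_k^*)=1$. Helly's lemma then gives $e_k$ with $\|e_k\|\le1$ that agrees with $\omega$ on $a_1^*,\dots,a_k^*,u_1^*,\dots,u_k^*$. Thus $u_k^*\to0$ weak$^*$, and $\langle u_j^*,e_k\rangle$ equals $1$ for $j\le k$ and $0$ for $j>k$.

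Let $W=\operatorname{span}\{a_k,e_k\}\times\operatorname{span}\{a_k^*,u_k^*\}$, and let $W_0$ be the corresponding product of rational spans. For each $w=(y,y^*)\in W$ we have

$$\langle u_k^*,y\rangle=0,\qquad\langle y^*,e_k\rangle=\omega(y^*)$$

for all $k$ from some index on. We call the least such index the *rank* of $w$. The rank is bounded on $A$.

Put $\kappa(m)=-\omega(x_m^*)$. For large $k$, translating $A$ by $(0,-tu_k^*)$ leaves the values of $q$ on it unchanged and increases those of $\kappa$ by $t$. So we may assume that $\kappa\ge1$ and $q+\kappa\ge0$ on $A$.

*Step 2: the operator.* List all triples in $W_0\times\mathbb Q_{>0}\times\mathbb Q$ as $(w_i,s_i,c_i)$, $i\ge1$, with $w_i=(y_i,y_i^*)$. By repeating $(0,1,1)$ where necessary, arrange that $\|w_i\|,s_i,|c_i|\le i$. Choose $N_i\ge2i^2$ so large that

$$\alpha_i:=c_i-q(w_i)+s_i\big(N_i-\omega(y_i^*)\big)>0 .$$

Note that $\alpha_i\le3iN_i$. Let $i(n)\le n$ be a sequence taking every positive integer value infinitely often. Choose integers $k_n$ with $k_{n+1}\ge k_n+3$, such that $k_n$ is at least the rank of $w_1,\dots,w_n$ and of every point of $A$. With $i=i(n)$ and $k=k_n$, set

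$$v_n=e_{k+2}-e_{k+1},\qquad v_n^*=u_{k+2}^*-u_{k+3}^*,$$

$$m_n^\pm=\Big(y_i+s_ie_k\pm nv_n,\ \ y_i^*-N_iu_k^*\pm\frac{\alpha_i}{n}v_n^*\Big).$$

These points belong to $W$ and have rank at most $k_{n+1}$. Direct computation gives

$$q(m_n^\pm)=c_i,\qquad q(m_n^+-m_n^-)=4\alpha_i>0,\qquad\kappa(m_n^\pm)\ge N_i/2\ge i^2,$$

and

$$B(m_n^\pm,w)=B(w_i,w)-s_i\kappa(w)\quad\text{if }w\in W\text{ has rank at most }k_n.\tag{13}$$

Let $T_0=A$. At stage $n$, with $i=i(n)$, put $T_n=T_{n-1}\cup\{m_n^+,m_n^-\}$ if

$$B(w_i,m)-s_i\kappa(m)-c_i<q(m)\quad\text{for all }m\in T_{n-1},\tag{14}$$

and put $T_n=T_{n-1}$ otherwise. By (13), condition (14) says that $q(m_n^\pm-m)>0$ on $T_{n-1}$. Hence $T=\bigcup_nT_n$ is strictly monotone.

We have $q+\kappa\ge0$ on $T$, so the triple $(0,1,1)$ always satisfies (14), and $T\setminus A$ is infinite. The functional $v_n^*$ has norm at most $4$, vanishes on the domain of $T_{n-1}$, and takes the value $\pm n$ at the first component of $m_n^\pm$. This proves everything except maximality.

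We record some estimates. Put $\iota=1$ on $A$ and $\iota(m_n^\pm)=i(n)$, so that $\iota^2\le\kappa$ on $T$. By (13), for each $w\in W$ there is $C_w$ such that

$$|q(m)|+|B(w,m)|\le C_w\,\iota(m)\quad(m\in T).\tag{15}$$

There is also a constant $C$ such that

$$\|x_m^*\|\le C\kappa(m),\qquad|\langle x_m^*,x_{m'}\rangle|\le C\kappa(m)\kappa(m')\quad(m,m'\in T).\tag{16}$$

The first bound follows from $\alpha_{i(n)}/n\le3N_{i(n)}$. It implies the second, except for the term $j\langle x_m^*,v_j\rangle$ that arises when $m'=m_j^\pm$. This term vanishes if $m\in T_{j-1}$. If $m=m_j^\pm$, its modulus is $\alpha_{i(j)}\le6\kappa(m)\kappa(m')$. If $m=m_n^\pm$ with $n>j$ and $i=i(n)$, it equals $j\langle y_i^*,v_j\rangle$, which vanishes for $j\ge i$ and has modulus at most $2i^2\le2\kappa(m)$ for $j<i$.

*Step 3: separation.* Let $z=(p,p^*)$ be monotonically related to $T$, that is,

$$B(m,z)-q(m)\le q(z)\quad(m\in T).\tag{17}$$

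We must show that $z\in T$. We claim that, for $w\in W$, $s\ge0$ and $c\in\mathbb R$,

$$B(w,\cdot)-s\kappa-c\le q\ \text{ on }T\quad\Longrightarrow\quad B(w,z)-s\|p^*\|-c\le q(z).\tag{18}$$

Suppose first that the triple is $(w_i,s_i,c_i)$ and that the hypothesis holds strictly. Then $m_n^\pm\in T$ whenever $i(n)=i$. Averaging (17) over the two signs gives

$$B(w_i,z)+s_i\langle p^*,e_{k_n}\rangle-N_i\langle u_{k_n}^*,p\rangle-c_i\le q(z).$$

Letting $n\to\infty$ with $i(n)=i$ yields the conclusion.

In general, let $\varepsilon>0$. Approximating the finitely many coefficients of $w$ by rationals and using (15), we find $w'\in W_0$ with $\|w'-w\|\le\varepsilon$ and $|B(w'-w,\cdot)|\le\varepsilon\kappa$ on $T$. For rationals $s'\in(s+\varepsilon,s+2\varepsilon)$ and $c'\in(c,c+\varepsilon)$, the first case applies to $(w',s',c')$. Letting $\varepsilon\to0$ proves (18).

Let $E$ be a finite-dimensional subspace of $W$. In $E^*\times\mathbb R^2$, the point $(B(\cdot,z)|_E,\|p^*\|,q(z))$ lies in the closure of

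$$\operatorname{conv}\{(B(\cdot,m)|_E,\kappa(m),q(m)):m\in T\}+\{0\}\times[0,\infty)^2 .$$

Otherwise there would be $w\in E$ and $s,\beta\ge0$ with

$$\sup_T\big(B(w,\cdot)-s\kappa-\beta q\big)<B(w,z)-s\|p^*\|-\beta q(z).$$

As $q+\kappa\ge0$ on $T$, this remains true when $s$ and $\beta$ are increased by the same small positive number. Division by the new $\beta$ would then contradict (18).

Since $W$ has countable dimension, we obtain finitely supported probability measures $\mu_l$ on $T$ such that, with $R=\|p^*\|+1$,

$$\int B(w,\cdot)\,d\mu_l\to B(w,z)\ \ (w\in W),\qquad\int\kappa\,d\mu_l\le R,\qquad\limsup_l\int q\,d\mu_l\le q(z).\tag{19}$$

*Step 4: passage to the limit.* Fix $j$. The function $m\mapsto\langle u_{k_j}^*,x_m\rangle$ vanishes on $T_{j-1}$. At $m=m_n^\pm$ with $n\ge j$ it equals $s_{i(n)}+\langle u_{k_j}^*,y_{i(n)}\rangle$. The last term vanishes if $i(n)\le j$, and otherwise has modulus at most $2i(n)\le2\kappa(m)/j$. Taking $w=(0,u_{k_j}^*)$ in (19), we get, for each $i$,

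$$s_i\limsup_l\mu_l\{m_n^\pm\in T:n\ge j,\ i(n)=i\}\le\langle u_{k_j}^*,p\rangle+2R/j .$$

The right side tends to $0$ as $j\to\infty$. Also $\int_{\{\iota>I\}}\iota\,d\mu_l\le R/I$ for every $I\ge1$. Consequently

$$\lim_{j\to\infty}\ \limsup_l\int_{T\setminus T_j}\iota\,d\mu_l=0 .$$

Each $T_j$ is compact and open in $T$. A diagonal argument therefore gives a subsequence and a probability measure $\mu$ on $T$ such that $\int\phi\,d\mu_l\to\int\phi\,d\mu$ for every continuous $\phi$ with $\phi/\iota$ bounded. By (15) and (19),

$$B(w,z)=\int B(w,\cdot)\,d\mu\ \ (w\in W),\qquad\int\kappa\,d\mu\le R,\qquad\int q\,d\mu\le q(z).$$

Taking $w=(a_k,0)$ shows that $p^*=\int x_m^*\,d\mu(m)$, the integral converging in norm by (16). Taking $w=(0,x_m^*)$ for $m\in T$ then gives

$$q(z)=\int\langle x_m^*,p\rangle\,d\mu(m)=\iint\langle x_m^*,x_{m'}\rangle\,d\mu(m')\,d\mu(m).$$

The double integral converges absolutely by (16), so

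$$\iint q(m-m')\,d\mu(m')\,d\mu(m)=2\int q\,d\mu-2q(z)\le0 .$$

By strict monotonicity, $\mu$ is the Dirac mass at some $m\in T$. Then $B(w,z-m)=0$ for all $w\in W$, and hence $z=m\in T$. $\square$

**Theorem 10** *For a real Banach space $X$ the following are equivalent:*

*(i) $X$ is reflexive.*

*(ii) Every nonempty, closed, connected and locally maximal monotone subset of $Z$ is maximal monotone.*

*(iii) Every such subset is monotone.*

*(iv) Every maximal monotone and locally cyclically monotone operator on $X$ is a subdifferential.*

**Proof.** If $X$ is reflexive, every maximal monotone operator is of type (NI), so Theorems 5 and 7 give (ii) and (iv). Clearly (ii) implies (iii).

Suppose that $X$ is not reflexive. We show that (iii) and (iv) fail. By the Eberlein–Šmulian theorem, $X$ has a closed separable nonreflexive subspace $Y$. For $M\subset Y\times Y^*$ put, as in [4],

$$\widetilde M=\{(x,x^*)\in Y\times X^*:(x,x^*|_Y)\in M\}.$$

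If $T$ is maximal monotone on $Y$, then $\widetilde T$ is maximal monotone on $X$. Indeed, $\widetilde T$ is monotone and invariant under translation by $\{0\}\times Y^\perp$. A point $(p,p^*)$ monotonically related to it must therefore have $p\in Y$, and then $(p,p^*|_Y)\in T$.

Apply Proposition 9 in $Y$ with $A$ a single point. A subset of $X$ of diameter less than $1/4$ contains at most one point of the domain of $\widetilde T$, so $\widetilde T$ is locally cyclically monotone. It is disconnected, and hence is not a subdifferential. Thus (iv) fails.

Next, let $H\subset Y\times Y^*$ be the helix of Example 2. The set $\widetilde H$ is closed and not monotone. It is connected, since it is the sum of $\{0\}\times Y^\perp$ and the helix obtained by extending $b_1^*,b_2^*,b_3^*$ to $X$. Given $t_0$, apply Proposition 9 to $A=h([t_0-\frac12,t_0+\frac12])$. As $\langle b_3^*,x(t)\rangle=t/2$, the sets $\widetilde H$ and $\widetilde T$ coincide over a sufficiently small ball about $x(t_0)$. So $\widetilde H$ is locally maximal monotone, and (iii) fails. $\square$

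**Remark.** In (ii) and (iii), local maximality has the meaning of Definition 1. We have not decided whether these statements still force reflexivity when $M\cap U$ is required to be maximal among the monotone subsets of $U$.

For a nonempty, closed and connected set $M\subset X\times X^*$, our results give the following diagram. Its bottom arrow can be reversed for all such $M$ exactly when $X$ is reflexive.

$$\begin{array}{ccc}
M\text{ locally a subdifferential}&\Longleftrightarrow&M\text{ a subdifferential}\\
\Downarrow&&\Downarrow\\
M\text{ locally of type (NI)}&\Longleftrightarrow&M\text{ of type (NI)}\\
\Downarrow&&\Downarrow\\
M\text{ locally maximal monotone}&\Longleftarrow&M\text{ maximal monotone}
\end{array}$$
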